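# OPTIMAL STABILITY OF MEMORYLESS FRAME SELECTION WITH EVIDENCE-HIT GUARANTEES FOR LONG VIDEOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A long-video system must turn an estimated saliency distribution on $F$ frames into $K$ selected frames. The quantile selector of QSTAR hits every block of mass above $1/K$, and it recovers its reference selection when the estimation error is below a margin. On diffuse distributions that margin is $O(1/F)$. We determine how far recovery can be improved while the hit guarantee is kept. Consider selectors that depend only on the current distribution and a shared random seed, and that always hit every block of mass above $(1+\varepsilon)/(K+1)$. For $0<\varepsilon\le1$, $K\ge16$ and $F\ge4K/\varepsilon$, the optimal worst-case expected number of changed frames per unit of total variation is

$$\Theta\Big(\frac K\varepsilon\,\log^{3/2}\big(2\min\{K,1/\varepsilon\}\big)\Big).$$

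The optimal probability of any change, per unit of total variation, is $\Theta(K/\varepsilon)$. One selector attains both rates without a margin assumption. At QSTAR's threshold the rates are $\Theta(K^2\log^{3/2}K)$ and $\Theta(K^2)$. For thresholds of at least $1/K$, allowing each block to be missed with probability $\delta\le1/4$ replaces $\varepsilon$ by $\max\{\varepsilon,\delta\}$. The same arguments give a tight bound on separator changes in history-independent partitioning into nearly full groups, for sufficiently large capacity and key universe.

## 1 INTRODUCTION

Vision–language models read only a few frames of a long video. BOLT (Liu et al., 2025) and QSTAR (Anonymous, 2026) choose these frames by inverse transform sampling (ITS) from a query-dependent distribution. QSTAR takes the quantiles at levels $(\ell-\frac12)/K$. Its distribution is a noisy estimate of a latent distribution $\pi^\star$, so the selection should both cover the evidence and tolerate estimation error.

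Theorem A.3 of Anonymous (2026) addresses both requirements. Its *evidence-hit* part shows that a block of mass above $1/K$ receives a frame once the error is small enough. Its *selection-recovery* part shows that the estimate and $\pi^\star$ give identical frames when their total variation distance is below a margin $\mu_{\rm sel}$. This margin is the least distance from a quantile level to a value of the cumulative distribution. It is at most $\frac12\max_j\pi_j^\star$, which is $1/(2F)$ for the uniform distribution. The weakness belongs to ITS itself: moving one frame's worth of mass across the video can shift every quantile. This raises the question of *how stable any frame selector can be if it must keep the evidence-hit guarantee.*

We answer it up to constant factors for memoryless selectors on long videos. A hit threshold above $1/(K+1)$ leaves some spare mass, or *slack*, in the gaps between selected frames. A selector can absorb perturbations by distributing this slack at random over all temporal scales. Since slack is nonnegative, it cannot fluctuate strongly at every scale, and this limits what any selector can absorb.

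Our contributions are threefold. First, we construct a selector whose sensitivity does not depend on the video length (Theorem 1). Second, we prove a lower bound for all memoryless randomized selectors (Theorem 2). The two bounds match for $K\ge16$ and $F\ge K^2$ at every threshold between $1/K$ and $2/(K+1)$ and every miss probability up to $1/4$. For selectors that never miss, they match at every threshold in $(1/(K+1),2/(K+1)]$ once $F$ is large enough. Third, we treat history-independent partitioning into groups of capacity $B$ with a fraction $\lambda$ of extra groups. The optimal expected number of separator changes per update is $\Theta(\log^{3/2}(2/\lambda)/(\lambda B))$ when $1/B\le\lambda\le1$ and the universe has at least $4B/\lambda$ keys (Theorem 3).

## 2 RELATED WORK

**Quantile-based frame selection.** ITS with a uniformly random offset is systematic sampling (Madow, 1949). The only recovery guarantee we know for ITS-based video selection is the margin theorem of Anonymous (2026). Section 4 shows that a random offset does not remove the dependence on $F$.

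**Correlated sampling.** Shared randomness can make samples from nearby distributions agree (Broder, 1997; Kleinberg & Tardos, 2002), and we use this device for every random choice of a point. For sampling $K$ items with prescribed marginals, Naor et al. (2025) obtain stretch $O(\log K)$. Cesari & Colomboni (2026) obtain constant stretch by proving a conjecture of Anari et al. (2026). These results do not require heavy blocks to be hit. We impose that requirement and leave the marginals free.

**History-independent partitioning and list labeling.** Bender et al. (2024) maintain history-independent partitions into groups of size $\Theta(B)$, and Berger (2025) gives local chunking with constant-factor size control. Safavi & Seybold (2023) reach load $1-\varepsilon$ in search trees whose blocks need not hold consecutive keys. We know of no earlier bound for consecutive groups that is tight as the overhead tends to zero.

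The closest work technically is Bender et al. (2022). They prove that history-independent list labeling with $(1+\varepsilon)n$ slots costs $\Theta(\varepsilon^{-1}\log^{3/2}n)$ for $\varepsilon$ between $n^{-1/3}$ and a small constant. Our recursive splitting adapts their Zeno embedding, including its steps of relative size $1/\sqrt{\log n}$. The principle that density cannot be unbalanced at most scales also comes from list labeling (Dietz & Zhang, 1990; Bender et al., 2022). Our anchors use the local-extremum chunking of Bjørner et al. (2010).

In the list-labeling model, the algorithm sees only the order of its elements, so the law of its layout depends only on their number. A selector may depend arbitrarily on all $F$ masses. Our lower bound handles this through a congruence that ties the selected frames to the input, and it needs only about $K/\varepsilon$ frames. The answer also has a different form, since the logarithm stops growing at $1/\varepsilon$.

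## 3 METHODOLOGY

Logarithms are to base 2. The letters $c,C$ denote positive absolute constants, and $\#$ denotes cardinality. A *block* is a set of consecutive frames in $[F]=\{1,\dots,F\}$.

A *selector* $A$ maps a distribution $p$ on $[F]$ and a random seed to a set $A(p)$ of $K$ frames. Put

$$\theta=\frac{1+\varepsilon}{K+1}.$$

The selector is *$(\varepsilon,\delta)$-hitting* if, for every $p$, each block of $p$-mass greater than $\theta$ is disjoint from $A(p)$ with probability at most $\delta$. QSTAR's threshold $1/K$ corresponds to $\varepsilon=1/K$. The uniform distribution on $K+1$ frames shows that thresholds below $1/(K+1)$ are impossible when $\delta=0$.

Using the same seed for both inputs, define the *sensitivities*

$$L_0(A)=\sup_{p\ne q}\frac{\Pr(A(p)\ne A(q))}{\mathrm{TV}(p,q)},\qquad L_1(A)=\sup_{p\ne q}\frac{\mathbb E\,\#(A(p)\triangle A(q))}{\mathrm{TV}(p,q)},$$

where $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

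We build the selector on the real line. A *region* $G$ is a finite union of bounded intervals $(x,y]$, and $|G|$ is its Lebesgue measure. The *rank* of $z$ is $|G\cap(-\infty,z)|$. A set of $k$ cut points in $G$ divides it into $k+1$ consecutive *pieces*.

A *clock* is a unit-rate Poisson process of location–time pairs in $\mathbb R\times(0,\infty)$. For a set $Q$ of finite positive measure, $\mathrm{first}(Q)$ is the location of the earliest clock point over $Q$. It is uniform on $Q$. Considering the earliest point over $Q\cup Q'$ gives

$$\Pr\big(\mathrm{first}(Q)\ne\mathrm{first}(Q')\big)=\frac{|Q\triangle Q'|}{|Q\cup Q'|}.\tag{1}$$

### 3.1 Phase 1: Recursive Slack Splitting

Fix an integer $m\ge2$ and $0<S\le\theta$. The map $T$ places $m-1$ cuts in a region $G$ of measure $m\theta-S$.

**Step 1: Build a tree.** Take a binary tree with $m$ ordered leaves, in which a node with $k\ge2$ leaves has children with $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$ leaves. Its height is $h=\lceil\log m\rceil$. Each internal node $v$, with $k=k_v$ leaves, has an independent clock and a width

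$$\gamma_v=\frac1{6\sqrt{\min\{k,h\}}}.$$

**Step 2: Split the slack.** The root receives the interval $\mathbb R$. A node that receives $I_v=(x,y)$ has slack $s_v=k\theta-|G\cap I_v|$. If it is internal, it chooses the pivot $z_v=\mathrm{first}(Q_v)$, where

$$Q_v=\Big\{z\in G\cap I_v:\ k_1\theta-|G\cap(x,z)|\in s_v\big[\tfrac{k_1}k-\gamma_v,\ \tfrac{k_1}k+\gamma_v\big]\Big\}.\tag{2}$$

Its children receive $(x,z_v)$ and $(z_v,y)$. The output $T(G)$ is the set of pivots.

### 3.2 Phase 2: Localization by Anchors

Fix $0<\lambda\le1$ and an ambient interval $(\alpha,\beta]$. The map $P$ acts on regions $G\subseteq(\alpha,\beta]$ of any measure.

**Step 1: Choose anchors.** Let $\bar G=G\cup(\mathbb R\setminus(\alpha,\beta])$, and define the distance between $x<y$ as $|\bar G\cap(x,y)|$. Put $w=3\theta/\lambda$, and let $V(x)$ be the part of $\bar G$ within distance $w$ of $x$. Using a fresh clock, call $x\in\bar G$ a *local minimum* if $x=\mathrm{first}(V(x))$. The local minima in $G$ are the *anchors*. They cut $G$ into *chunks*.

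**Step 2: Cut each chunk.** Draw one uniform $\xi\in(0,1)$. For a chunk of measure $W$, set $m=\lceil W/\theta+\xi\rceil+1$ and append the interval $(\beta,\beta+(m-1)\theta-W]$. Apply $T$ with this $m$ and $S=\theta$, and keep the cuts that lie in the chunk. The seed contains one independent copy of $T$ for each $m$, shared by all chunks. The output $P(G)$ consists of the kept cuts and the anchors.

### 3.3 Phase 3: From Cuts to Frames

Represent $p$ by $G_p=\bigcup_j(j-1,\,j-1+p_j]$. If $\delta\le300\varepsilon$, cut $G_p$ as follows.

- **(a)** If $\varepsilon\le1/K$, use $T$ with $m=K+1$ and $S=\varepsilon$.
- **(b)** If $1/K<\varepsilon<24/K$, use (a) with $\varepsilon$ replaced by $1/K$.
- **(c)** If $\varepsilon\ge24/K$, use $P$ on $(0,F]$ with $\lambda=\varepsilon/2$.

If $\delta>300\varepsilon$ and $\varepsilon\ge1/K$, use a larger threshold and a random shift.

- **(d)** Put $\varepsilon'=\delta/10$ and $\theta'=(1+\varepsilon')/(K+1)$, and draw a uniform $\zeta\in(0,1)$. Apply $P$ on $(-1,F+1]$, with threshold $\theta'$ and $\lambda=\varepsilon'/2$, to the region $(-\zeta\theta',0]\cup G_p\cup(F,F+(1-\zeta)\theta']$.

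Select frame $\lceil z\rceil$ for each cut $z\in G_p$. Then add the smallest unused frames until $K$ are selected.

## 4 RESULTS

Write $\Psi(\eta)=\log^{3/2}(2\min\{K,1/\eta\})$.

**Theorem 1 (Stability independent of video length).** *Let $1\le K\le F$, $0<\varepsilon\le1$ and $0\le\delta\le1/4$. Suppose that $\varepsilon\ge1/K$ or $\delta\le\varepsilon$, and put $\eta=\max\{\varepsilon,\delta\}$. The selector of Section 3 is $(\varepsilon,\delta)$-hitting and satisfies*

$$L_0\le C\,\frac K\eta,\qquad L_1\le C\,\frac K\eta\,\Psi(\eta).$$

**Theorem 2 (Lower bound for every selector).** *Let $K\ge16$, $F\ge4K$, $0\le\varepsilon\le1$ and $0\le\delta\le1/4$. Put $\eta=\max\{\varepsilon,\delta,K/F\}$. Every $(\varepsilon,\delta)$-hitting selector satisfies*

$$L_0\ge c\,\frac K\eta,\qquad L_1\ge c\,\frac K\eta\,\Psi(\eta).$$

*This remains true when only strictly positive distributions are allowed as inputs.*

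Where both theorems apply, they match as soon as $F\ge K/\max\{\varepsilon,\delta\}$.

**Comparison with ITS.** Table 1 specializes the bounds to QSTAR's threshold.

Table 1: Sensitivity at threshold $1/K$, for $K\ge16$ and $F\ge K^2$.

| Selector | Miss probability | $L_0$ | $L_1$ |
|---|---|---|---|
| Midpoint ITS | $0$ | $\infty$ | $\infty$ |
| Random-offset ITS ($F$ a multiple of $K$) | $0$ | $\ge F$ | $\ge2(K-1)F$ |
| Optimal | $0$ | $\Theta(K^2)$ | $\Theta(K^2\log^{3/2}K)$ |
| Optimal | $\delta\in[1/K,1/4]$ | $\Theta(K/\delta)$ | $\Theta(\frac K\delta\log^{3/2}\frac1\delta)$ |

The first row holds because a deterministic selector with finite $L_0$ is locally constant on the simplex, hence constant. For the second row, use levels $(\ell-u)/K$ with $u$ uniform on $(0,1)$. Let $p$ be uniform, and obtain $q$ by moving mass $1/(2F)$ from the last frame to the first. The numbers $F(\ell-u)/K$ share one uniformly distributed fractional part. When it lies in $(0,\frac12]$, every selected frame except possibly the first moves one position left.

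**Consequence for QSTAR.** Suppose the scoring rounds give $\mathrm{TV}(p_r,\pi^\star)\le t$ with probability at least $1-\delta_0$, for a fixed $t$. Make the final selection by Theorem 1 with $\varepsilon=1/K$, $\delta=0$ and an independent seed. On the event $\mathrm{TV}(p_r,\pi^\star)\le t$, every block of $\pi^\star$-mass above $1/K+t$ is hit. Conditioning on $p_r$ also gives

$$\Pr\big(A(p_r)\ne A(\pi^\star)\big)\le\delta_0+CK^2t.$$

This needs no margin and does not depend on $F$.

**History-independent partitioning.** Separators $x_1<\dots<x_k$ divide a key set $X\subseteq[F]$ into the groups $X\cap(x_{i-1},x_i]$ for $1\le i\le k+1$, where $x_0=0$ and $x_{k+1}=F$. A *$(B,\lambda)$-partition rule* chooses separators in $X$ as a function of $X$ and a shared seed. It must produce at most $(1+\lambda)\#X/B+6$ groups, each with at most $B$ keys. Its *cost* is the maximum, over all $X$ and all single insertions or deletions, of the expected size of the symmetric difference of the separator sets.

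**Theorem 3 (Nearly full groups).** *For an integer $B\ge1$, $1/B\le\lambda\le1$ and $F\ge4B/\lambda$, the optimal cost of a $(B,\lambda)$-partition rule is*

$$\Theta\Big(\frac{\log^{3/2}(2/\lambda)}{\lambda B}\Big).$$

## 5 CONCLUSION

Selection recovery need not deteriorate with video length. For $K\ge16$ and $F\ge K^2$, the best memoryless selector that always hits blocks of mass above $1/K$ changes $\Theta(K^2\log^{3/2}K)$ frames per unit of total variation in the worst case. Raising the threshold and allowing occasional misses reduce this rate in the same way. The same exponent $3/2$ governs history-independent partitioning into nearly full groups.

## APPENDIX

Appendix A proves Theorem 1. Appendix B proves Theorem 2. Appendix C derives Theorem 3, and Appendix D states the limitations.

## A THEORETICAL ANALYSIS OF THE SELECTOR

Statements about the outputs on fixed inputs hold almost surely.

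**Lemma A.1 (Stability of slack splitting).** *Let $m\ge2$ and $0<S\le\theta$. Let $G,G'$ be regions of measure $m\theta-S$, and put $\Delta=|G\triangle G'|$. Every piece cut by $T$ has measure less than $\theta$, and the $i$th cut has rank in $((i-1)\theta,i\theta)$. Moreover,*

$$\Pr(T(G)\ne T(G'))\le\frac{Cm\Delta}S,\qquad \mathbb E\,\#(T(G)\triangle T(G'))\le\frac{Cm\Delta}S\log^{3/2}m.$$

*Proof.* **Feasibility.** Suppose $0<s_v\le S$, as holds at the root. The values of $|G\cap(x,z)|$ allowed by (2) form an interval of length $2\gamma_vs_v$. They give the children the slacks

$$s_v(k_1/k+U),\qquad s_v(k_2/k-U),\qquad |U|\le\gamma_v.$$

Since $k_i/k\ge1/3$ and $\gamma_v\le1/6$, both slacks lie in $(0,s_v)$. Since $s_v\le\theta$, both children have positive measure, so the allowed interval lies inside $(0,|G\cap I_v|)$. Hence $|Q_v|=2\gamma_vs_v$, and $U$ is uniform on $[-\gamma_v,\gamma_v]$ given the ancestors' clocks.

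By induction the leaves have positive slacks, which sum to $S\le\theta$. This proves the claims on pieces and ranks.

**Inverse slack.** Passing from $v$ to child $i$ multiplies the ratio of leaves to slack by $(1+Y)^{-1}$, where $Y=\pm Uk/k_i$. This variable is conditionally symmetric, and $|Y|\le3\gamma_v\le1/2$. Therefore

$$\mathbb E(1+Y)^{-1}=\mathbb E(1-Y^2)^{-1}\le1+12\gamma_v^2\le\exp\Big(\frac1{3k}+\frac1{3h}\Big).$$

An internal node has depth $t\le h-1$ and satisfies $k_v\ge\lfloor m/2^t\rfloor\ge2^{h-1-t}$. The exponents along any path thus sum to at most $\frac23+\frac13$, and

$$\mathbb E[k_v/s_v]\le e\,m/S.\tag{3}$$

**Location of a node.** If $v$ has leaves $a+1,\dots,a+k$, let $R_v$ be the set of reals whose rank in $G$ lies in $[(a-1)\theta,(a+k)\theta]$. This set is deterministic, and it contains $I_v$ in the run on $G$. Internal nodes have at least two leaves, so a point lies in $R_v$ for at most two internal nodes of each depth. With $\Delta_v=|(G\triangle G')\cap R_v|$, we obtain

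$$\sum_{v\text{ internal of depth }t}\Delta_v\le2\Delta.\tag{4}$$

**Divergence.** Say that the two runs *diverge at $v$* if their pivots agree at all proper ancestors of $v$ and differ at $v$. Condition on the ancestors' clocks, and suppose those pivots agree.

The two slacks at $v$ differ by at most $\Delta_v$. The same holds for corresponding endpoints of the two allowed intervals, and for $|G\cap(x,z)|$ and $|G'\cap(x,z)|$ when $z\in I_v$. So a point of $Q_v\setminus Q_v'$ either lies outside $G'$ or has $|G\cap(x,z)|$ within $2\Delta_v$ of an end of its allowed interval. Hence $|Q_v\setminus Q'_v|\le5\Delta_v$, and symmetrically $|Q_v'\setminus Q_v|\le5\Delta_v$.

By (1), the conditional probability of divergence is at most $5\Delta_v/(\gamma_vs_v)$. Applying (3),

$$\Pr(\text{the runs diverge at }v)\le\frac{30e\,m\Delta_v}S\cdot\frac{\sqrt{\min\{k_v,h\}}}{k_v}.\tag{5}$$

The last factor is at most $2^{-(h-1-t)/2}$. Summing (5) with the help of (4) gives the probability bound.

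Every differing cut is a pivot in the subtree of a node where the runs diverge. Such a node contributes at most $2k_v$ cuts. The expected number is therefore at most $(60e\,m\sqrt h/S)\cdot2h\Delta$. □

**Lemma A.2 (Stability after localization).** *Let $0<\lambda\le1$. The map $P$ cuts $G$ into at most $(1+\lambda)|G|/\theta+6$ pieces, each of measure at most $\theta$. For regions $G,G'$ in the ambient interval, with $\Delta=|G\triangle G'|$,*

$$\Pr(P(G)\ne P(G'))\le\frac{C\Delta}{\lambda\theta},\qquad\mathbb E\,\#(P(G)\triangle P(G'))\le\frac{C\Delta}{\lambda\theta}\log^{3/2}\frac2\lambda.$$

*Proof.* **Number of pieces.** Distinct anchors are more than $w$ apart. A sequence of consecutive chunks of total measure $W$ therefore has at most $2+W/w$ members. A chunk of measure $W'$ gets at most $W'/\theta+3$ pieces. So the sequence has at most

$$W/\theta+3(2+W/w)=(1+\lambda)W/\theta+6\tag{6}$$

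pieces. Lemma A.1 bounds their measures.

**Reduction to one insertion.** Both quantities to be bounded obey the triangle inequality. By passing through $G\cup G'$, we may assume that $G'=G\cup I$, where $I$ is an interval disjoint from $G$ of length $\Delta\le\theta$. Distances below refer to $G$, and $V'(x)$ is the window for $G'$.

**Anchor changes.** Let $\mathcal D$ be the event that the anchor sets differ. For $x\in G$, the windows $V(x)$ and $V'(x)$ both have measure $2w$, and $V'(x)\subseteq V(x)\cup I$. They coincide unless $x$ is within distance $w$ of $I$, and such $x$ form a set of measure at most $2w$.

For a unit-rate Poisson process $\Pi$ and measurable $f\ge0$, the Mecke formula (Last & Penrose, 2017, Chapter 4) states that $\mathbb E\sum_{y\in\Pi}f(y,\Pi\setminus\{y\})=\int\mathbb Ef(y,\Pi)\,dy$. Thus the intensity at $x$ of points that are earliest over one specified window but not over the other is at most

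$$\int_0^\infty\big(e^{-2wt}-e^{-(2w+\Delta)t}\big)\,dt\le\frac\Delta{4w^2}.$$

Likewise, the expected number of anchors in $I$ is $\Delta/(2w)$. Hence $\Pr(\mathcal D)\le\Delta/w+\Delta/(2w)\le2\Delta/w$. The event $\mathcal D$ depends only on the clock over $I$ and over the part of $\bar G$ within distance $2w$ of $I$.

**Extent of a change.** Starting at distance $2w$ on each side of $I$, divide $\bar G$ into consecutive stretches of measure $3w$. Call a stretch *successful* if its earliest clock point lies in its middle third. That point is then a local minimum in both runs. Successes have probability $1/3$, and they are independent of one another and of $\mathcal D$.

Let $\tau_-,\tau_+$ be the indices of the first successes on the two sides, and let $y_-,y_+$ be their local minima. Each of $y_\pm$ is either a common anchor or lies outside the ambient interval. The outputs therefore agree outside $(y_-,y_+)$.

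Put $M=18(\tau_-+\tau_+)/\lambda$. Then

$$|G'\cap(y_-,y_+)|\le5w+3w(\tau_-+\tau_+)\le M\theta.$$

By (6), each run has at most $3M$ cuts in $(y_-,y_+)$. Since $\tau_\pm$ are geometric,

$$\mathbb EM\le C/\lambda,\qquad\mathbb E[M\log^{3/2}(2M)]\le C\lambda^{-1}\log^{3/2}(2/\lambda).\tag{7}$$

As $M$ is independent of $\mathcal D$, that event contributes at most $(2\Delta/w)\cdot6\,\mathbb EM\le C\Delta/\theta$ to either quantity.

**Unchanged anchors.** Condition on an anchor clock outside $\mathcal D$. Exactly one chunk changes, and its two values of $m$ are at most $M+3\le2M$. They differ with probability $\Delta/\theta$ over $\xi$, in which case at most $4M$ cuts differ.

If they agree, the two padded regions have the same measure, and their symmetric difference has measure $2\Delta$. Lemma A.1 then applies. The two conditional contributions are at most $CM\Delta/\theta$ and $CM\log^{3/2}(2M)\Delta/\theta$. Now use (7). □

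*Proof of Theorem 1.* **From cuts to frames.** We have $|G_p|=1$ and $|G_p\triangle G_q|=2\,\mathrm{TV}(p,q)$. Rounding cuts to frames does not enlarge a symmetric difference. Adding one frame to a set of fewer than $K$ frames changes its completion by at most one exchange, so completion at most doubles a symmetric difference. A block with no selected frame lies within one piece.

**Cases (a)–(c).** In (a), $\varepsilon\le1/K$ gives $S\le\theta$, and $m\theta-S=1$. Lemma A.1 yields $K$ cuts and both sensitivity bounds with $\varepsilon$ in place of $\eta$. Case (b) loses only a constant factor.

In (c), $\theta\le2/K\le\varepsilon/12$. The number of pieces is at most $(1+\varepsilon/2+6\theta)/\theta\le K+1$, and Lemma A.2 gives the same bounds.

In all three cases no block of mass above $\theta$ is missed. Since $\varepsilon\le\eta\le300\varepsilon$, the bounds also hold with $\eta$.

**Case (d).** Here $\varepsilon'\ge30/K$, so $\theta'\le\varepsilon'/15$. The padded region has measure $1+\theta'$. It is cut into at most $(1+\varepsilon'/2)/\theta'+7.5\le K+1$ pieces. Lemma A.2, conditional on $\zeta$, gives the sensitivity bounds.

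It remains to bound the miss probability. Let $\nu(J)$ be the conditional expected number of cuts with rank in $J$, counting the right end as a cut. The rank map sends a clock over a region to a unit-rate Poisson process. So the law of the anchor ranks, and the conditional law of each chunk's cut ranks, depend only on the measures involved. The total measure is fixed, so $\nu$ does not depend on $\zeta$.

A rank interval $(r,r+2\theta']$ contains at most one anchor and meets at most two chunks. By Lemma A.1 it contains at most three pivots from each. Including the right end, $\nu((r,r+2\theta'])\le8$.

Suppose a block of mass above $\theta$ starts at rank $r$ in $G_p$ and is missed. The next cut then has rank in $r+\zeta\theta'+(\theta,\theta']$. This has probability at most

$$\int_0^1\nu\big(r+\zeta\theta'+(\theta,\theta']\big)\,d\zeta\le\frac{\theta'-\theta}{\theta'}\,\nu\big((r,r+2\theta']\big)\le8\varepsilon'\le\delta.\qquad\square$$

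## B THEORETICAL ANALYSIS OF THE LOWER BOUND

We first show that a sequence of small average size is nearly balanced between adjacent windows at a typical scale.

**Lemma B.1 (Balanced windows).** *Let $(D_a)$ be a random real sequence indexed modulo $N$, with $\mathbb E\frac1N\sum_a|D_a|\le\mu$. Define*

$$H_{a,\ell}=\sum_{b=a}^{a+\ell-1}D_b-\sum_{b=a+\ell}^{a+2\ell-1}D_b.$$

*For an integer $J\ge1$, choose $a$ uniformly modulo $N$ and $j$ uniformly in $\{J,\dots,2J-1\}$, independently of each other and of $D$. Put $\ell=2^j$. Then*

$$\Pr\big(|H_{a,\ell}|\le160\mu\ell/\sqrt J\big)\ge\tfrac12.$$

*Proof.* First suppose $D\ge0$. Let $x,y$ be the averages over the two windows, and put $z=(x+y)/2$. The binomial series gives $\frac12(\sqrt{1+t}+\sqrt{1-t})\le1-t^2/8$ for $|t|\le1$. Hence, with $0/0=0$,

$$\sqrt z-\frac{\sqrt x+\sqrt y}2\ge\frac{(x-y)^2}{32z^{3/2}}.$$

Let $\Phi_j$ be the expected square root of the average over a uniformly placed window of length $2^j$. Then $0\le\Phi_j\le\sqrt\mu$. For fixed $j$, the left side above has expectation $\Phi_{j+1}-\Phi_j$. Telescoping gives

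$$\mathbb E\big[(x-y)^2/z^{3/2}\big]\le32\sqrt\mu/J.$$

Also $\mathbb Ez\le\mu$. By Markov's inequality, with probability at least $3/4$ we have both $z\le8\mu$ and $(x-y)^2/z^{3/2}\le256\sqrt\mu/J$. Then $|H_{a,\ell}|=\ell|x-y|\le80\mu\ell/\sqrt J$.

For general $D$, apply this to its positive and negative parts and take a union bound. □

The next proposition is the core of the lower bound. Groups are defined as in Section 4, except that separators need not be keys. For group sizes $g_i$, define the *imbalance* $\mathrm{Imb}=\sum_i|g_i-B|$.

**Proposition B.2 (Nearly equal groups force changes).** *Let $n\ge17$ and $B$ be integers, let $1\le d\le B/1000$, and let $F\ge2nB$. Suppose a rule with a shared seed assigns separators $A(X)\subseteq[F]$ to each set $X\subseteq[F]$ of $nB$ keys, with $\mathbb E\,\mathrm{Imb}\le nd$ for every $X$. Over pairs $X,X'$ that differ by exchanging one key, let*

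$$\sigma_0=\max\Pr(A(X)\ne A(X')),\qquad\sigma_1=\max\mathbb E\,\#(A(X)\triangle A(X')).$$

*Then*

$$\sigma_0\ge\frac cd,\qquad\sigma_1\ge\frac cd\log^{3/2}\big(2\min\{n,B/d\}\big).$$

*Proof.* **Hard inputs.** Put $N=\lfloor n/3\rfloor\ge\max\{5,n/4\}$. For $1\le a\le N$, *cell $a$* consists of the positions in $(3B(a-1),3Ba]$. Given $u\in\{0,\dots,B-1\}^N$, place keys in the first $2B+u_a$ positions of cell $a$. Place the remaining keys consecutively from position $nB+1$, and call the resulting set $X(u)$.

Increasing one coordinate of $u$ by one exchanges one key. From now on, $u$ is uniform and independent of the seed.

**A congruence.** Let $Z_a$ be the first separator in cell $a$. If there is none, call the cell *empty* and put $Z_a=\bot$. Let $D_a$ be the sum of $g_i-B$ over the groups whose left separator $x_{i-1}$ lies in cell $a$. Then $\sum_a|D_a|\le\mathrm{Imb}$.

An empty cell lies within one group, and a group containing $k\ge1$ empty cells has $g_i-B\ge kB$. Thus

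$$\mathbb E\sum_a|D_a|\le4Nd,\qquad\mathbb E\,\#\{\text{empty cells}\}\le4Nd/B.\tag{8}$$

If cells $a<b$ are nonempty, the groups counted in $D_a,\dots,D_{b-1}$ partition $X\cap(Z_a,Z_b]$. Therefore

$$D_a+\dots+D_{b-1}\equiv\#\big(X\cap(Z_a,Z_b]\big)\pmod B.\tag{9}$$

**Sweeps.** An *$i$-sweep* fixes the seed and all coordinates except $u_i$, and runs $u_i$ through $0,\dots,B-1$. Let $\chi_{i,b}$ be the expected number of its steps at which $Z_b$ changes. A change of $Z_b$ puts an element of cell $b$ in the symmetric difference of the separator sets. Hence

$$\sum_b\chi_{i,b}\le B\sigma_1.\tag{10}$$

We will use the following count twice. Let $Z$ be a tuple of the variables $Z_b$, and let $H$ be an integer-valued function of $u$ and the seed. Suppose that, within each $i$-sweep, the value of $Z$ determines $H-u_i$ modulo $B$ whenever no entry of $Z$ is $\bot$.

For $h\ge1$, call an outcome *good* if no entry of $Z$ is $\bot$ and $|H|\le h$. In one sweep, a given value of $Z$ occurs at no more than $2h+1\le3h$ good values of $u_i$. The number of changes is at least the number of distinct values minus one. Consequently,

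$$\mathbb E\,\#\{\text{steps of an }i\text{-sweep that change }Z\}\ge\frac{B\Pr(\text{good})}{3h}-1.\tag{11}$$

**One scale.** For $2\le i\le N-1$, take $Z=(Z_{i-1},Z_{i+1})$, $H=D_{i-1}+D_i$ and $h=64d$. The hypothesis of (11) follows from (9).

Average over these $N-2\ge N/2$ values of $i$. By (8), $\mathbb E|H|\le16d$, and one of the two cells is empty with probability at most $16d/B\le1/4$. So some $i$ has $\Pr(\text{good})\ge1/2$. Then (11) gives $B\sigma_0\ge B/(384d)-1$, and

$$\sigma_1\ge\sigma_0\ge\frac1{768d}.\tag{12}$$

**All scales.** Put $J=\lfloor\log_4\min\{N/8,B/d\}\rfloor$, so that

$$\log(2\min\{n,B/d\})\le2J+8.\tag{13}$$

If $J<2$, then (12) finishes the proof. Assume $J\ge2$.

Call $(a,j)$ *admissible* if $J\le j<2J$ and $1\le a\le N-2\ell$, where $\ell=2^j$. For such a pair take

$$Z=(Z_a,Z_{a+\ell},Z_{a+2\ell}),\qquad H=H_{a,\ell},\qquad h=640d\ell/\sqrt J\ge1.$$

Let $\varphi_{a,j}$ be the probability of a good outcome. We apply Lemma B.1 with $\mu=4d$. A uniform pair $(a,j)$ is inadmissible with probability at most $4^J/N\le1/8$. By (8), one of its three cells, read modulo $N$, is empty with probability at most $12d/B\le1/8$. Therefore

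$$\sum_{(a,j)\text{ admissible}}\varphi_{a,j}\ge NJ/4.\tag{14}$$

When the three cells are nonempty, (9) gives

$$H\equiv\#\big(X\cap(Z_a,Z_{a+\ell}]\big)-\#\big(X\cap(Z_{a+\ell},Z_{a+2\ell}]\big)\pmod B.$$

For fixed $Z$ and $a<i<a+\ell$, the right side equals $u_i$ plus a quantity that is constant along an $i$-sweep. So (11) applies. We use it for the $\ell/4$ indices $i$ with $\ell/4\le i-a<\ell/2$:

$$\chi_{i,a}+\chi_{i,a+\ell}+\chi_{i,a+2\ell}\ge\frac{B\sqrt J\,\varphi_{a,j}}{1920\,d\ell}-1.\tag{15}$$

For the three terms $\chi_{i,b}$ on the left, the offsets $b-i$ lie respectively in

$$(-\ell/2,-\ell/4],\qquad(\ell/2,3\ell/4],\qquad(3\ell/2,7\ell/4].$$

These intervals are pairwise disjoint as $\ell$ ranges over powers of two. A pair $(i,b)$ thus determines $\ell$, the position of its term in (15), and $a$. So no term is used twice when we sum (15) over all admissible $(a,j)$ and the chosen $i$. By (10) and (14),

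$$NB\sigma_1\ge\frac{NBJ^{3/2}}{30720\,d}-\frac{N4^J}4.$$

Finally, $4^J/(4B)\le1/(4d)\le192\sigma_1$ by (12). Hence $193\sigma_1\ge J^{3/2}/(30720\,d)$, and (13) completes the proof. □

*Proof of Theorem 2.* Put $n=K+1$.

**Large $\eta$.** Suppose $\eta>1/14000$. Let $p$ be uniform. Some frame $j$ belongs to $A(p)$ with probability at most $K/F\le1/4$. Let $e_j$ be the point mass at $j$, and put $q=(1-\theta)p+\theta e_j$. Then $q_j>\theta$, so $j\in A(q)$ with probability at least $3/4$. Since $\mathrm{TV}(p,q)\le2/n$, we get $L_1\ge L_0\ge n/4$. This suffices because $\Psi(\eta)/\eta$ is bounded in this range.

**Small $\eta$.** Suppose $\eta\le1/14000$. Put $B=\lfloor F/(2n)\rfloor$, so that $1/B\le4n/F\le5\eta$. Put $t=\lfloor(1+\varepsilon)B\rfloor+1$, so that $t/(nB)>\theta$. Choose $\kappa>0$ with $(1-\kappa)t/(nB)>\theta$.

For a set $X$ of $nB$ keys, define the strictly positive distribution

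$$p^X=(1-\kappa)\,\mathrm{Unif}(X)+\kappa\,\mathrm{Unif}([F]).$$

Use $A(p^X)$ as the separators, which gives $n$ groups.

Every run of $t$ consecutive keys spans a block of mass above $\theta$, and there are at most $nB$ such runs. Group $i$ contains at least $(g_i-t)_+$ runs whose blocks are missed. Thus $\mathbb E\sum_i(g_i-t)_+\le\delta nB$. Since $\sum_i(g_i-B)=0$,

$$\mathbb E\,\mathrm{Imb}=2\,\mathbb E\sum_i(g_i-B)_+\le2n(t-B)+2\delta nB\le14\eta nB.$$

Proposition B.2 applies with $d=14\eta B\in[1,B/1000]$. Exchanging one key moves $p^X$ by at most $1/(nB)$ in total variation. Hence $L_0\ge nB\sigma_0$ and $L_1\ge nB\sigma_1$, which gives both bounds. □

## C APPLICATION TO PARTITIONING

*Proof of Theorem 3.* **Upper bound.** Apply $P$ with $\theta=B$ to $\bigcup_{j\in X}(j-1,j]$, and use the keys containing cuts as separators. A cut of rank $r$ lies in the $\lceil r\rceil$th key. Since $r'-r\le B$ implies $\lceil r'\rceil-\lceil r\rceil\le B$, every group has at most $B$ keys. Lemma A.2 bounds the number of groups and, with $\Delta=1$, the cost.

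**Lower bound.** Suppose $\lambda\le1/7000$, and put $n=\lceil1/\lambda\rceil$. Then $F\ge2nB$. On $nB$ keys,

$$\mathrm{Imb}=\sum_i(B-g_i)\le(\lambda n+6)B\le7\lambda nB.$$

Proposition B.2 applies with $d=7\lambda B$. An exchange is a deletion followed by an insertion, so the cost is at least $\sigma_1/2\ge c\log^{3/2}(2/\lambda)/(\lambda B)$.

If $\lambda>1/7000$, take any set of $2B$ keys. It needs a separator, so some key is a separator with probability at least $1/(2B)$. Deleting that key costs at least $1/(2B)$, which suffices. □

## D LIMITATIONS

First, the bounds are worst-case and the constants are not optimized. We make no claim about benchmark accuracy or about numerical gains at $K=16$ or $32$. As in QSTAR's recovery theorem, replacing a frame by its neighbor counts as a change.

Second, the lower bound concerns selectors determined by the current distribution and a seed. It does not cover procedures that also use their previous selections.

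Third, we do not determine the optimal rates for short videos with $F<K/\max\{\varepsilon,\delta\}$, or when both $\varepsilon<1/K$ and $\delta>\varepsilon$. Theorem 2 still gives lower bounds there under its stated hypotheses.
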